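\documentclass[oneside]{amsart}
\usepackage[margin=28mm]{geometry}
\usepackage{amssymb,mathtools,mathrsfs,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\D}{\mathrm d}
\newcommand{\KS}{\mathcal K}
\newcommand{\CD}{\mathscr C}
\newcommand{\BD}{\mathscr B}
\newcommand{\ind}{\mathbf 1}

\title[The exact error in the Hermite method of moments]{The exact order of the Gaussian approximation error in the Hermite method of moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tests of normality based on the first $d$ moments need very large samples before the Gaussian approximation of the moments can be trusted. We determine the error of this approximation up to universal constants, for every sample size $n\ge1$ and every $d\ge2$, in the Kolmogorov--Smirnov, convex and total variation distances. For the last two, the critical sample size is $e^{2d}$, exponentially smaller than the $8^d$ suggested by earlier bounds, and we find the limiting error in the critical window in terms of the Airy kernel. The Kolmogorov--Smirnov distance has a different order and tends to zero earlier.
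\end{abstract}

\maketitle

\section{Introduction}

Many tests of normality compare the first $d$ empirical moments of a sample with those of the Gaussian law, and take their critical values from the central limit theorem. This approximation deteriorates quickly as $d$ grows. Basse-O'Connor and Kramer-Bang~\cite{BK} quantified the effect for the vector $\bm S_n\in\R^d$ of normalised empirical Hermite moments of $n$ independent standard normal observations. For a standard Gaussian vector $\bm Z$, their main theorem states that
\begin{equation}\label{eq:BK}
c\,d^{-3/4}2^{3d/2}n^{-1/2}\le d_\KS(\bm S_n,\bm Z)\le d_\CD(\bm S_n,\bm Z)\le C\,d^{3/4}2^{3d/2}n^{-1/2}.
\end{equation}
Here $d_\KS$ and $d_\CD$ are the Kolmogorov--Smirnov and convex distances, and the lower bound holds for $n$ beyond an unspecified $N_d$.

The factor $d^{3/2}$ between the two sides can now be removed using known results. Ling~\cite{Ling} and Zhilova~\cite{Zh} proved the Berry--Esseen inequality for convex sets with a dimension-free constant. Together with Larsson-Cohn's asymptotics~\cite{LC} for the $L^3$ norms of Hermite polynomials, this gives
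\begin{equation}\label{eq:bench}
d_\CD(\bm S_n,\bm Z)\le C\,d^{-3/4}2^{3d/2}n^{-1/2}.
\end{equation}
We take~\eqref{eq:bench} as the bound to be improved. It is sharp when $n\to\infty$ for fixed $d$, and it is informative once $n$ exceeds $d^{-3/2}8^d$. Since $N_d$ is unknown, however, \eqref{eq:BK} and~\eqref{eq:bench} do not determine how large the sample has to be.

In this paper we find the order of the error for all pairs $(n,d)$. Theorem~\ref{thm:main} shows that the convex distance has three regimes. It is of order one for $n\le e^{2d}\approx7.39^d$. It has the order in~\eqref{eq:bench} for $n\ge(2e^{3/2})^d\approx8.96^d$. In between it follows a different explicit rate, which is exponentially smaller than~\eqref{eq:bench} when $n^{1/d}$ is a constant strictly between these two values. The total variation distance has the same order, so acceptance regions need not be convex. The theorem also gives the exact order of $d_\KS$, which can be much smaller. Theorem~\ref{thm:window} identifies the limit of the convex and total variation distances in the window $\log n=2d+O(d^{1/3})$.

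A threshold $\exp(2k+O(k^{1/3}))$ was found by Weinberger~\cite{We} for least squares regression with polynomials of degree $k$ on the Boolean cube. That work also rests on the concentration of polynomials on rarely sampled sets, and it uses the Airy limit of the Hermite kernel. The same mechanism is behind our threshold, but a Gaussian approximation requires control of the whole law of $\bm S_n$.

\subsection{The Hermite method of moments and unobserved variance}
Let $H_j(x)=(-1)^je^{x^2/2}\frac{\D^j}{\D x^j}e^{-x^2/2}$ and $h_j=H_j/\sqrt{j!}$. Throughout, $G,G_1,G_2,\ldots$ are independent $\mathcal N(0,1)$ variables, $\bm Z\sim\mathcal N_d(\bm0,\bm I_d)$, and
\begin{equation}\label{eq:Sn}
\bm h=(h_1,\ldots,h_d)^\top,\qquad \bm S_n=\frac1{\sqrt n}\sum_{k=1}^n\bm h(G_k).
\end{equation}
The vector $\bm S_n$ is centred with covariance $\bm I_d$. The part of this covariance due to observations outside $[-t,t]$ is
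\[
\bm A(t)=\E\big[\bm h(G)\bm h(G)^\top;\,|G|>t\big].
\]
A sample of size $n$ rarely has points beyond $\sqrt{2\log n}$, while the variance of $h_d(G)$ is spread over $[-2\sqrt d,2\sqrt d]$. The two scales meet at $n=e^{2d}$. For smaller samples, a typical realisation of $\bm S_n$ misses part of its variance.

Section~\ref{sec:main} states the results and their consequences for tests. Section~\ref{sec:prelim} lists the known facts that we use, and Section~\ref{sec:proofs} contains the proofs.

\section{Main Result}\label{sec:main}

Let $\KS$ be the class of orthants $\prod_{j=1}^d(-\infty,b_j)$ with $b_j\in[-\infty,\infty]$, let $\CD$ be the class of convex Borel sets, and let $\BD$ be the class of all Borel sets. For $M\in\{\KS,\CD,\BD\}$ put
\[
d_M(\bm X,\bm Y)=\sup_{B\in M}|\p(\bm X\in B)-\p(\bm Y\in B)|.
\]
Then $d_\KS\le d_\CD\le d_\BD$, and $d_\BD$ is the total variation distance. Define
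\[
\alpha(w)=1+w+e^{-w},\qquad\beta(w)=\sinh w-w,\qquad w\ge0.
\]
For $n>e^{2d}$, let $u>0$ be the solution of $d\alpha(u)=\log n$. The value $u=\log2$ corresponds to $n=(2e^{3/2})^d$. Set
\begin{equation}\label{eq:Lambda}
\Lambda_\CD=\Lambda_\BD=\Lambda\coloneqq
\begin{dcases}
1,&n\le e^{2d},\\
\frac{d^{-(e^u-1)/4}\,e^{-d\beta(u)}}{(1+du^3)(\log2-u+d^{-1/2})},&e^{2d}<n<(2e^{3/2})^d,\\
d^{-3/4}2^{3d/2}n^{-1/2},&n\ge(2e^{3/2})^d,
\end{dcases}
\end{equation}
and
\begin{equation}\label{eq:LambdaK}
\kappa\coloneqq\min\Big\{1,\ d^{-1/3}+\Big|1-\frac{\log n}{2d}\Big|^{1/2}\Big\},\qquad
\Lambda_\KS\coloneqq\begin{dcases}\min\{1,\kappa\log d\},&n\le e^{2d},\\ \kappa\log(e/\kappa)\,\Lambda,&n>e^{2d}.\end{dcases}
\end{equation}

\begin{theorem}\label{thm:main}
There are universal constants $0<c<C<\infty$ such that, for all $n\ge1$, all $d\ge2$ and all $M\in\{\KS,\CD,\BD\}$,
\[
c\,\Lambda_M\le d_M(\bm S_n,\bm Z)\le C\,\Lambda_M.
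\]
\end{theorem}

The transition at $e^{2d}$ takes place on the scale
\[
s_n\coloneqq\frac{\log n-2d}{2d^{1/3}}.
\]
Let $\lambda_1(s)\ge\lambda_2(s)\ge\cdots$ be the eigenvalues of the Airy kernel $K_{\mathrm{Ai}}(x,y)=\int_0^\infty\mathrm{Ai}(x+z)\mathrm{Ai}(y+z)\,\D z$ on $L^2(s,\infty)$, so that $F_{\mathrm{TW}}(s)=\prod_j(1-\lambda_j(s))$ is the GUE Tracy--Widom distribution function. With independent standard exponential variables $E_j$, define
\[
\Theta(s)=\E\bigg[\bigg(1-\frac1{F_{\mathrm{TW}}(s)}\exp\Big(-\sum_{j\ge1}\frac{\lambda_j(s)E_j}{1-\lambda_j(s)}\Big)\bigg)_+\bigg]\in(0,1),\qquad s\in\R,
\]
and put $\Theta(-\infty)=1$ and $\Theta(\infty)=0$.

\begin{theorem}\label{thm:window}
If $d\to\infty$ and $s_n\to s\in[-\infty,\infty]$, then $d_\CD(\bm S_n,\bm Z)$ and $d_\BD(\bm S_n,\bm Z)$ both converge to $\Theta(s)$.
\end{theorem}

\begin{remark}
(I) Let $d\to\infty$. The convex and total variation distances tend to zero if and only if $s_n\to\infty$. By~\eqref{eq:LambdaK}, the Kolmogorov--Smirnov distance tends to zero if and only if $(2d-\log n)_+=o(d/\log^2d)$. In the critical window it has order $d^{-1/3}\log d$.

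(II) The ratio of $\Lambda_M$ to $d^{-3/4}2^{3d/2}n^{-1/2}$ is always bounded above. It stays bounded below exactly when $\log n\ge(\frac32+\log2)d-O(\sqrt d)$. This determines the size of $N_d$ in~\eqref{eq:BK}.

(III) At $n=8^d$, the bound~\eqref{eq:bench} is of order $d^{-3/4}$, whereas the error is $e^{-(0.013\ldots+o(1))d}$. We do not compute $c$ and $C$, so for small $d$ our results do not replace the numerical upper bounds of~\cite{BK}.
\end{remark}

In the critical window, we prove that $\bm S_n$ is close in total variation to a Gaussian vector with reduced covariance. A recursion in the style of Bergstr\"om's method of compositions~\cite{Be} then carries the upper bounds to all larger $n$. The lower bounds in that range follow the leading-term approach that Hall~\cite{Ha} developed in dimension one. We do not use~\eqref{eq:BK} or~\eqref{eq:bench}.

\subsection{Consequences for statistical tests}
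The first $d$ empirical moments are an invertible affine function of $\bm S_n$. Every statistic computed from them, including studentised skewness, kurtosis and their higher-order analogues, therefore has the form $T(\bm S_n)$. The acceptance regions of such statistics need not be convex.

\begin{corollary}\label{cor:test}
For all $n\ge1$, $d\ge2$ and every Borel function $T\colon\R^d\to\R$, which may depend on $n$, we have $d_\BD(T(\bm S_n),T(\bm Z))\le C\Lambda$. In particular, the Hermite test that compares $\|\bm S_n\|^2$ with a quantile of $\chi^2(d)$ has size within $C\Lambda$ of its nominal level.
\end{corollary}

The lower bounds of Theorem~\ref{thm:main} concern the worst region in each class. An individual test may be more accurate.

\section{Preliminaries}\label{sec:prelim}

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The symbols $\lesssim$, $\asymp$, $O$, $c$ and $C$ involve universal positive constants unless stated otherwise.

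Let $\psi_j=h_j\sqrt\phi$ and $\nu_j=j+\frac12$. The function $\psi_j$ has the parity of $j$, and
\begin{equation}\label{eq:H1}
\sup_x\psi_j(x)^2\lesssim j^{-1/6},\qquad j\ge1.
\end{equation}
We use the uniform Plancherel--Rotach estimates, which follow from Olver's Airy expansion~\cite{Ol}, \cite[\S12.10(vii)]{DLMF} and the standard asymptotics of $\mathrm{Ai}$. For large $j$,
\begin{align}
\psi_j\big(2\sqrt{\nu_j}\cosh(w/2)\big)^2&\asymp\frac{e^{-\nu_j\beta(w)}}{j^{1/6}+\sqrt j\sinh(w/2)},&&w\ge0,\label{eq:H2}\\
\psi_j\big(2\sqrt{\nu_j}\cos\theta\big)^2&=\frac{1+\sin(\nu_j(2\theta-\sin2\theta))+O(j^{-1}\theta^{-3})}{2\pi\sqrt{\nu_j}\sin\theta},&&j^{-1/3}\le\theta\le\frac\pi2.\label{eq:H3}
\end{align}
The Christoffel--Darboux formula reads
\begin{equation}\label{eq:CD}
K_d(x,y)\coloneqq\sum_{j=0}^d\psi_j(x)\psi_j(y)=\sqrt{d+1}\,\frac{\psi_{d+1}(x)\psi_d(y)-\psi_d(x)\psi_{d+1}(y)}{x-y}.
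\end{equation}
As $d\to\infty$,
\begin{equation}\label{eq:Airy}
d^{-1/6}K_d\big(2\sqrt d+xd^{-1/6},\,2\sqrt d+yd^{-1/6}\big)\to K_{\mathrm{Ai}}(x,y),
\end{equation}
both locally uniformly and in trace norm on every $L^2(s,\infty)$; see~\cite{TW1} and~\cite[Sec.~III]{TW2}. We have $0<\lambda_1(s)<1$ for real $s$. As $s\to\infty$, $\sum_j\lambda_j(s)\to0$, and hence $\Theta(s)\to0$. As $s\to-\infty$, $\lambda_1(s)\to1$, because $K_{\mathrm{Ai}}$ is a nonzero orthogonal projection on $L^2(\R)$.

The Carbery--Wright inequality~\cite[Thm~8]{CW} states that, for a nonzero polynomial $p$ of degree at most $d$,
\begin{equation}\label{eq:CW}
\p\big(|p(G)|\le\varepsilon\,\E[p(G)^2]^{1/2}\big)\lesssim d\,\varepsilon^{1/d},\qquad\varepsilon>0.
\end{equation}
An inequality of Anderson, Hall and Titterington (see~\cite[Lem.~2.2]{FK}) gives, for $k\le3$ and $m\ge1$,
\begin{equation}\label{eq:AHT}
\sup_{\bm x\in\R^m}\sum_{j_1,\ldots,j_k=1}^m\Big|\partial_{j_1}\cdots\partial_{j_k}\prod_{j=1}^m\Phi(x_j)\Big|\lesssim\log^{k/2}(em).
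\end{equation}

For bounded $d$ we use two classical results on standardised sums of i.i.d.\ variables. By Prokhorov's theorem (see~\cite{BC}), such sums in $\R^d$ converge to the Gaussian law in total variation if one of them has a density. On the line, for non-lattice summands with finite third moment $\mu_3$, the Kolmogorov distance multiplied by $\sqrt n$ converges to $|\mu_3|/(6\sqrt{2\pi})$; see~\cite[Sec.~XVI.4]{Fe}.

\section{Proofs}\label{sec:proofs}

Until Subsection~\ref{sec:end}, $d$ is assumed to be sufficiently large. We write $\bm\xi=(\xi_1,\ldots,\xi_d)^\top=\bm h(G)/\sqrt n$, and we denote its law by $\rho$.

\subsection{Estimates for Hermite functions}

\begin{lemma}\label{lem:hermite}
\textup{(a)} If $w\ge0$ and $x\ge2\sqrt{\nu_j}\cosh(w/2)$, then $0<h_{j-i}(x)\le e^{-iw/2}h_j(x)$ for $0\le i\le j$.

\textup{(b)} If $x=2\sqrt{\nu_d}\cosh(w/2)$, $d^{-1/3}\le w\le1$ and $0\le i\le a/w$, then $h_{d-i}(x)\asymp h_d(x)$, with constants depending on $a$.

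\textup{(c)} For large $j$ and all $t\ge0$,
\[
\int_{|x|>t}\psi_j(x)^2\,\D x\lesssim j^{-1/3}+\big(1-t^2/(4\nu_j)\big)_+^{1/2}.
\]
If $t^2\le4\nu_j+aj^{1/3}$, the reverse inequality holds with a constant depending on $a$.
\end{lemma}

\begin{proof}
(a) Use $\sqrt k\,h_k=xh_{k-1}-\sqrt{k-1}\,h_{k-2}$. By induction on $k\le j$, we get $\sqrt k\,h_k/h_{k-1}\ge x-\sqrt{\nu_j}e^{-w/2}\ge\sqrt{\nu_j}e^{w/2}$.

(b) For $\nu\in[\nu_{d-i},\nu_d]$ define $w(\nu)\ge w$ by $\nu(1+\cosh w(\nu))=x^2/2$. Then $\cosh w(\nu)-\cosh w\lesssim i/d\le aw^2$, so $w(\nu)\asymp w$. Differentiation gives $\frac{\D}{\D\nu}[\nu\beta(w(\nu))]=-w(\nu)$. Hence the exponents in~\eqref{eq:H2} for $j=d$ and $j=d-i$ differ by $O(iw)=O(1)$, and the denominators are comparable.

(c) By~\eqref{eq:H2}, the integral has order $j^{-1/3}$ when $4\nu_j\le t^2\le4\nu_j+aj^{1/3}$. For $t=2\sqrt{\nu_j}\cos\theta_0$, the range $t<|x|\le2\sqrt{\nu_j}$ contributes $2\theta_0/\pi+O(j^{-1/3})$. To see this, use~\eqref{eq:H1} for $\theta\le j^{-1/3}$ and~\eqref{eq:H3} otherwise, integrating the sine term by parts. Both claims follow.
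\end{proof}

\begin{lemma}\label{lem:spec}
If $t=2\sqrt d+(s+o(1))d^{-1/6}$ with $s\in\R$, then the decreasing sequence of eigenvalues of $\bm A(t)$, extended by zeros, converges in $\ell^2$ to $(\lambda_1(s),\lambda_1(s),\lambda_2(s),\lambda_2(s),\ldots)$.
\end{lemma}

\begin{proof}
The nonzero eigenvalues are those of $K_d-\psi_0\otimes\psi_0$ on $L^2(-\infty,-t)\oplus L^2(t,\infty)$. The term $\psi_0\otimes\psi_0$ tends to zero in Hilbert--Schmidt norm. By~\eqref{eq:CD} and Lemma~\ref{lem:hermite}(c), the off-diagonal blocks of $K_d$, on which $|x-y|\ge2t$, have Hilbert--Schmidt norm $O(d^{-1/3})$. The two diagonal blocks are unitarily equivalent by parity. The claim follows from~\eqref{eq:Airy} and the Hoffman--Wielandt inequality.
\end{proof}

\subsection{The critical window}
For $e^d\le n\le e^{3d}$ define $t_\pm>0$ by $e^{t_\pm^2/2}=nd^{\pm40}$, so that $t_+-t_-\lesssim d^{-1/2}\log d$. Put $\bm A=\bm A(t_-)$. The matrix $\bm I_d-\bm A$ is positive definite, being the Gram matrix of $\psi_1,\ldots,\psi_d$ on $[-t_-,t_-]$. Let $\bm N\sim\mathcal N_d(\bm0,\bm I_d-\bm A)$ be independent of
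\[
\bm Y=\sum_{k=1}^n(\bm\eta_k-\E\bm\eta_k),\qquad\bm\eta_k=n^{-1/2}\bm h(G_k)\ind_{\{t_-<|G_k|\le t_+\}}.
\]

\begin{lemma}\label{lem:smooth}
Let $e^d\le n\le e^{3d}$. If $f\in C^3(\R^d)$ and its derivatives of orders $0,1,2,3$ have operator norm at most $d^{15}$, then $|\E f(\bm S_n)-\E f(\bm N+\bm Y)|\lesssim d^{-1}$.
\end{lemma}

\begin{proof}
Let $\bm\xi'=\bm\xi\ind_{\{|G|\le t_-\}}$, $\bm\xi''=\bm\xi-\bm\xi'$ and $q=\p(|G|>t_-)\le d^{40}/n$. Let $\bm\zeta$ be an independent copy of $\bm\xi'$. Since $f(\bm\xi)=f(\bm\xi')+f(\bm\xi'')-f(\bm0)$,
\[
|\E f(\bm\zeta+\bm\xi'')-\E f(\bm\xi)|=\big|\E[f(\bm\zeta+\bm\xi'')-f(\bm\xi'')-f(\bm\zeta)+f(\bm0)]\big|\le2qd^{15}\sqrt{d/n}.
\]
The mean $\bm m=\E\bm\zeta=-\E\bm\xi''$ satisfies $\|\bm m\|^2\le q/n$ by Bessel's inequality, and $\bm\zeta$ has covariance $(\bm I_d-\bm A)/n-\bm m\bm m^\top$. By~\eqref{eq:H1}, $\|\bm\zeta\|^2\lesssim d^{-39}$, so $n\E\|\bm\zeta\|^3\lesssim d^{-18}$. By Taylor's formula, replacing $\bm\zeta$ with $\bm m+\bm N/\sqrt n$ therefore costs at most
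\[
Cd^{15}\big(q/n+d^{-18}/n+(d/n)^{3/2}\big).
\]
These bounds hold for all translates of $f$, so we may make the two replacements in each of the $n$ summands in turn. The total error is $O(d^{-3})$.

The resulting vector is $\bm N+\bm Y$ plus the centred sum of the terms with $|G_k|>t_+$. With probability at least $1-d^{-40}$ there are no such terms. That sum is then deterministic and, by Bessel's inequality, has norm at most $d^{-20}$. Removing it costs $O(d^{-5})$.
\end{proof}

\begin{lemma}\label{lem:window}
Theorem~\ref{thm:window} holds for $s\in\R$.
\end{lemma}

\begin{proof}
Constants may depend on $s$. We have $t_\pm=2\sqrt d+(s+o(1))d^{-1/6}$, so Lemma~\ref{lem:spec} gives $\bm I_d-\bm A\ge c\bm I_d$. Write $t=t_-$.

\emph{Step 1.} We show that, if $\mu$ is the law of $\bm S_n$ or of $\bm N$, then
\begin{equation}\label{eq:fourier}
\int_{\|\bm\tau\|\ge d^3}|\widehat\mu(\bm\tau)|\,\D\bm\tau\le e^{-d^5}.
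\end{equation}
This is clear for $\bm N$. For $\bm S_n$, fix $\|\bm\tau\|\ge d^3$ and let $p=\langle\bm\tau,\bm h\rangle/\sqrt n$. Then $\widehat\mu=\widehat\rho^{\,n}$ and
\[
1-|\widehat\rho(\bm\tau)|^2=\E[1-\cos(p(G_1)-p(G_2))].
\]
If the oscillation of $p$ on $[-t,t]$ is at most $1$, this is at least
\[
c\,\E\big[(p(G_1)-p(G_2))^2;\,|G_1|,|G_2|\le t\big]\ge\frac{2c}n\big((1-q)\bm\tau^\top(\bm I_d-\bm A)\bm\tau-q\|\bm\tau\|^2\big)\gtrsim\frac{d^6}n,
\]
where $q=\p(|G|>t)$. Otherwise $L=\max_{[-t,t]}|p'|\ge1/(2t)$. Markov's inequality for polynomials gives $|p''|\le d^2L/t$ on $[-t,t]$. Hence $L/2\le|p'|\le L$ on an interval $J\subset[-t,t]$ of length $t/(2d^2)$, and $|p(J)|\ge L|J|/2\ge1/(8d^2)$. For every real $a$, substituting $y=p(x)$ gives
\[
\int_J(1-\cos(p(x)-a))\,\D x\gtrsim L^{-1}|p(J)|\min\{1,|p(J)|^2\}\gtrsim d^{-6}.
\]
So in this case $1-|\widehat\rho(\bm\tau)|^2\gtrsim\phi(t)d^{-6}\gtrsim d^{34}/n$. In both cases $|\widehat\mu(\bm\tau)|\le e^{-cd^6}$. This suffices on $\{\|\bm\tau\|\le e^{d^2}\}$, a set of volume at most $2^de^{d^3}$.

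For $\|\bm\tau\|>e^{d^2}$, put $z=\|\bm\tau\|/\sqrt n\ge\|\bm\tau\|^{1/2}$. Since $h_j'=\sqrt jh_{j-1}$, we have $\E[p'(G)^2]\ge z^2$, and~\eqref{eq:CW} gives $\p(|p'(G)|\le\sqrt z)\lesssim d\,z^{-1/(2d)}$. The set $\{|p'|>\sqrt z\}$ splits into $O(d)$ intervals on which $p'$ is monotone. On each of them, integration by parts gives $\int e^{ip}\phi=O(z^{-1/2})$. Thus $|\widehat\rho(\bm\tau)|\le Cd\|\bm\tau\|^{-1/(4d)}\le\|\bm\tau\|^{-1/(8d)}$. Raising this to the power $n\ge e^d$ and integrating proves~\eqref{eq:fourier}.

\emph{Step 2.} We smooth with a de la Vall\'ee Poussin kernel whose $L^1$ norm is bounded in $d$. Let $a=d^3$, $b=(2d+1)a$, and
\[
v(x)=\frac{\cos ax-\cos bx}{\pi(b-a)x^2},\qquad V(\bm x)=\prod_{j=1}^dv(x_j).
\]
Then $0\le\widehat v\le1$, $\widehat v=1$ on $[-a,a]$, and $\widehat v=0$ outside $[-b,b]$. Writing $v$ as a combination of two Fej\'er kernels gives $\|v\|_1\le(b+a)/(b-a)=1+1/d$. Hence $\|V\|_1\le e$, and $|V|$ has mass $O(d^{-3})$ outside $[-1,1]^d$.

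Both laws $\mu$ have mass at most $1/d$ outside $[-d,d]^d$, by Chebyshev's inequality. By~\eqref{eq:fourier} and Fourier inversion, the density of $\mu-\mu*V$ is bounded by $e^{-d^5}$ in absolute value. Therefore
\[
\|\mu-\mu*V\|_1\le(2d+2)^de^{-d^5}+O(1/d)\to0.
\]
For a Borel set $B$, let $f=\ind_B*V$. Bernstein's inequality $\|v^{(k)}\|_1\le b^k\|v\|_1$ shows that the $k$th derivative of $f$ has norm at most $e(b\sqrt d)^k\le d^{15}$ for $k\le3$. Lemma~\ref{lem:smooth} now yields
\[
d_\BD(\bm S_n,\bm N)\le o(1)+2e\,d_\BD(\bm N+\bm Y,\bm N)\le o(1)+C\,\E\|\bm Y\|,
\]
where the last step uses $\bm I_d-\bm A\ge c\bm I_d$. By~\eqref{eq:Airy}, $\E\|\bm Y\|^2\le2\int_{t_-}^{t_+}K_d(x,x)\,\D x\lesssim d^{-1/3}\log d$. Thus $d_\BD(\bm S_n,\bm N)\to0$.

\emph{Step 3.} The set where the density of $\bm N$ exceeds that of $\bm Z$ is an ellipsoid, so $d_\CD(\bm N,\bm Z)=d_\BD(\bm N,\bm Z)$. By Pinsker's inequality, the total variation distance between two centred product Gaussian laws with variances in $[c,1]$ is at most a constant times the $\ell^2$ distance between their variance sequences. Diagonalising $\bm A$ and using Lemma~\ref{lem:spec}, we see that $d_\BD(\bm N,\bm Z)$ converges to the total variation distance between
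\[
\bigotimes_{j\ge1}\mathcal N_2\big(\bm0,(1-\lambda_j(s))\bm I_2\big)\qquad\text{and}\qquad\bigotimes_{j\ge1}\mathcal N_2(\bm0,\bm I_2).
\]
The density of the first law with respect to the second is $\prod_j(1-\lambda_j)^{-1}e^{-\lambda_jE_j/(1-\lambda_j)}$, where $E_j$ is half the squared norm of the $j$th pair. The limit is therefore $\Theta(s)$.
\end{proof}

\subsection{Samples up to the critical size}
The next lemma uses Nazarov's normal cone argument~\cite{Na}. The Gaussian comparison bound that it implies is known in greater generality~\cite{CCKK}. We also need the Hessian bound itself, so we include a proof.

\begin{lemma}\label{lem:hess}
Let $\bm\Sigma$ be positive definite with $\max_{i,j}|(\bm\Sigma-\bm I_d)_{ij}|\le1/4$, and let $F$ be the distribution function of $\bm X\sim\mathcal N_d(\bm0,\bm\Sigma)$. Then $\sum_{i,j}|\partial_{ij}F(\bm b)|\lesssim\log d$ for all $\bm b\in\R^d$.
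\end{lemma}

\begin{proof}
For a set $I$ of one or two indices, let $p_I$ be the density of $\bm X_I$. Then
\begin{equation}\label{eq:face}
\partial_IF(\bm b)=p_I(\bm b_I)\,Q_I,\qquad Q_I=\p(\bm X_{I^c}<\bm b_{I^c}\mid\bm X_I=\bm b_I).
\end{equation}
Let $U_I$ be the set of points $\bm y+\bm\Sigma\bm a$ with $\bm y_I=\bm b_I$, $\bm y_{I^c}<\bm b_{I^c}$, $\bm a_I>\bm0$ and $\bm a_{I^c}=\bm0$. These sets are disjoint, because $\bm y$ is the projection of the point onto $\{\bm x\le\bm b\}$ in the metric given by $\bm\Sigma^{-1}$. Gaussian regression on $\bm X_I$ gives
\[
\p(\bm X\in U_I)=Q_I\,p_I(\bm b_I)\det\bm\Sigma_{II}\int_{(0,\infty)^I}e^{-\langle\bm b_I,\bm a\rangle-\bm a^\top\bm\Sigma_{II}\bm a/2}\,\D\bm a\gtrsim\frac{\partial_IF(\bm b)}{\prod_{i\in I}(1+|b_i|)}.
\]
Sum this over the sets $I$ with $\max_{i\in I}|b_i|\le4\sqrt{\log d}$. For the remaining sets use $\partial_IF\lesssim\exp(-\frac25\max_{i\in I}b_i^2)$. We obtain
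$\sum_{i\ne j}\partial_{ij}F+\sum_i|b_i|\partial_iF\lesssim\log d$.
The diagonal terms are then bounded by means of the identity
\begin{equation}\label{eq:ibp}
-\Sigma_{ii}\partial_{ii}F=b_i\partial_iF+\sum_{j\ne i}\Sigma_{ij}\partial_{ij}F.
\end{equation}
It follows by integrating the relation $\sum_j\Sigma_{ij}\partial_jp=-x_ip$, for the density $p$ of $\bm X$, over the face $\{\bm x\le\bm b,\ x_i=b_i\}$.
\end{proof}

\begin{lemma}\label{lem:small}
Fix $s_1\in\R$. If $s_n\le s_1$ and $d$ is large depending on $s_1$, then $d_M(\bm S_n,\bm Z)\asymp\Lambda_M$ for all three classes, with constants depending on $s_1$. Moreover, Theorem~\ref{thm:window} holds for $s=-\infty$.
\end{lemma}

\begin{proof}
Constants may depend on $s_1$. In this range $\Lambda\asymp1$ and $\Lambda_\KS\asymp\min\{1,\kappa\log d\}$.

\emph{Step 1: projections.} Let $\bm e$ be a unit vector and $t>0$. Outside an event of probability at most $ne^{-t^2/2}$, the projection $\langle\bm e,\bm S_n\rangle$ equals
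\[
X=n^{-1/2}\sum_k\langle\bm e,\bm h(G_k)\rangle\ind_{\{|G_k|\le t\}},\qquad\text{where}\quad\operatorname{Var}X\le1-\bm e^\top\bm A(t)\bm e.
\]
A variable with variance at most $1-\lambda<1$ is at Kolmogorov distance at least $c(\lambda)>0$ from $\mathcal N(0,1)$, since the variance is lower semicontinuous under weak convergence.

Take $t^2=4d+4(s_1+1)d^{1/3}$, and let $\bm e$ be a top eigenvector of $\bm A(t)$. Then $ne^{-t^2/2}\le e^{-2d^{1/3}}$, and by Lemma~\ref{lem:spec}, $\operatorname{Var}X\le\varepsilon+o(1)$ with $\varepsilon=1-\lambda_1(s_1+1)<1$. So $d_\CD\gtrsim1$, which settles $M=\CD$ and $M=\BD$. Chebyshev's inequality for the slab $\{|\langle\bm e,\bm x\rangle-\E X|\le\varepsilon^{1/3}\}$ also gives $d_\CD\ge1-2\varepsilon^{1/3}-o(1)$. Letting $s_1\to-\infty$ proves the last assertion of the lemma.

It remains to treat $M=\KS$. Let $\kappa_0\le1/2$ be a small constant, chosen in the next two steps. If $\kappa>\kappa_0$, then $\log n\le2d(1-\kappa_0^2/2)$ for large $d$. Take $t^2=4d(1-\kappa_0^2/4)$ and let $\bm e$ be the last coordinate vector. Lemma~\ref{lem:hermite}(c) and the argument above give $d_\KS\gtrsim1$. From now on $\kappa\le\kappa_0$, so $e^{3d/2}\le n\le e^{3d}$.

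\emph{Step 2: reduction to $\bm N$.} Lemma~\ref{lem:hermite}(a) gives $|\psi_j|\le|\psi_{\lceil d/4\rceil}|$ on $\{|x|\ge t_-\}$ for $j\le d/4$. Applying~\eqref{eq:H1} and Lemma~\ref{lem:hermite}(c) for $j\ge d/4$, we get
\begin{equation}\label{eq:entries}
\max_{j\le d}\sup_{|x|\ge t_-}\psi_j(x)^2\lesssim d^{-1/6},\qquad\max_{i,j}|A_{ij}|\lesssim\kappa,\qquad A_{jj}\gtrsim\kappa\ \text{ for }j\ge d-d^{1/3}.
\end{equation}
If $\kappa_0$ is small, Lemma~\ref{lem:hess} applies to $\bm I_d-r\bm A$ for all $r\in[0,1]$.

Apply Lemma~\ref{lem:smooth} to the functions $\prod_j\chi(d^2(x_j-b_j))$, where $\chi$ is a fixed smooth function with $\ind_{(-\infty,0]}\le\chi\le\ind_{(-\infty,1)}$. The coordinates of $\bm N+\bm Y$ have densities bounded by $1$, so $d_\KS(\bm S_n,\bm N+\bm Y)\lesssim1/d$. Now add the centred summands of $\bm Y$ to $\bm N$ one at a time. The bound of Lemma~\ref{lem:hess} is preserved under convolution, so Taylor's formula and~\eqref{eq:entries} give
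\[
d_\KS(\bm N+\bm Y,\bm N)\lesssim n\,\E\|\bm\eta_1\|_\infty^2\log d\lesssim d^{-1/6}(t_+-t_-)\log d\lesssim d^{-2/3}\log^2d=o(\Lambda_\KS).
\]
It thus suffices to prove $d_\KS(\bm N,\bm Z)\asymp\min\{1,\kappa\log d\}$. The distribution function $F_r$ of $\mathcal N_d(\bm0,\bm I_d-r\bm A)$ satisfies
\begin{equation}\label{eq:heat}
\frac{\partial F_r}{\partial r}=-\frac12\sum_{i,j}A_{ij}\partial_{ij}F_r.
\end{equation}
The upper bound follows from~\eqref{eq:entries} and Lemma~\ref{lem:hess}.

\emph{Step 3: the lower bound.} Let $b>0$ satisfy $b^2=\min\{1/\kappa,\frac12\log d\}$, and put $m=\lfloor\varepsilon_0b/\phi(b)\rfloor$ for a small constant $\varepsilon_0$. Then $m\le d^{1/3}$. If $\kappa_0$ is small given $\varepsilon_0$, we also have $\varepsilon_0/2\le m\phi(b)/b\le\varepsilon_0$.

Let $F_r$ now be the distribution function of the last $m$ coordinates of $\bm X\sim\mathcal N_d(\bm0,\bm I_d-r\bm A)$, with all derivatives evaluated at $(b,\ldots,b)$. Since $\kappa b^2\le1$, \eqref{eq:entries} implies, for $i\ne j$,
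\[
p_{\{i\}}(b)\gtrsim\phi(b),\qquad p_{\{i,j\}}(b,b)\lesssim\phi(b)^2,\qquad\p(X_j\ge b\mid X_i=b)\lesssim\phi(b)/b.
\]
By~\eqref{eq:face} and a union bound, $\partial_iF_r\gtrsim\phi(b)$ for small $\varepsilon_0$, and $0\le\partial_{ij}F_r\lesssim\phi(b)^2$. Inserting~\eqref{eq:ibp} into~\eqref{eq:heat} gives
\[
\frac{\partial F_r}{\partial r}\ge c\kappa bm\phi(b)-C\kappa m^2\phi(b)^2\ge\kappa b^2\big(c\varepsilon_0/2-C\varepsilon_0^2\big)\gtrsim\kappa b^2
\]
when $\varepsilon_0$ is small enough. Integrating over $r\in[0,1]$ completes the proof.
\end{proof}

\subsection{Samples above the critical size}
In this subsection $s_n\ge4$. Since $\alpha(w)\le2+w^2/2$, we have $u\ge2\sqrt{s_n}\,d^{-1/3}$. Put $\bar u=\min\{u,\log2\}$, so that $\bar u\asymp\kappa$. Define $w_0$ and $w_1$ by
\[
w_0=\bar u/4\ge d^{-1/3},\qquad e^{d\alpha(w_1)}=n\sqrt d.
\]
Define the random variable $W\ge0$ by $|G|=2\sqrt{\nu_d}\cosh(W/2)$ if $|G|>2\sqrt{\nu_d}$, and by $W=0$ otherwise.

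\begin{lemma}\label{lem:moments}
\textup{(a)} $n\E[\|\bm\xi\|^3;\,W\le w_0]+d^{3/2}n^{-1/2}\le d^{-2}\Lambda$.

\textup{(b)} On $\{w_0<W\le w_1\}$ we have $\xi_d^2\lesssim1/\kappa$, and $n\E[|\xi_d|^3;\,w_0<W\le w_1]\asymp\kappa^{3/2}\Lambda$. The same holds with $\min\{w_1,1\}$ in place of $w_1$.

\textup{(c)} On $\{W>w_1\}$ we have $\xi_d^2\gtrsim1/\kappa$, and $n\E[\xi_d^2;\,W>w_1]\lesssim\kappa\Lambda$. If $u\le1/2$, then $n\E[\xi_d^2;\,w_1<W\le2u]\gtrsim\kappa\Lambda$.

\textup{(d)} $\Lambda\lesssim e^{-d\bar u^3/6}$. Each $\Lambda_M$ changes by at most a bounded factor when $n$ is replaced by any $n'\in[n,3n]$.
\end{lemma}

\begin{proof}
By~\eqref{eq:H2}, for $w\ge w_0$,
\begin{equation}\label{eq:param}
n\E[\xi_d^2;\,W\in\D w]\asymp e^{-\nu_d\beta(w)}\,\D w,\qquad n\xi_d^2\asymp\frac{e^{d\alpha(w)}}{\sqrt d\,\min\{w,1\}}\quad\text{on }\{W=w\}.
\end{equation}
As $\alpha'\gtrsim\kappa$ on $[u,\infty)$, we have $0<w_1-u\lesssim d^{-2/3}\log d$. This is $o(\kappa)$ and $o(d^{-1/2})$. Hence $\xi_d^2\asymp1/\kappa$ at $W=w_1$. Since $h_d'=\sqrt dh_{d-1}$, Lemma~\ref{lem:hermite}(a) shows that $|\xi_d|$ increases with $W>0$. This proves the pointwise bounds in (b) and (c).

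Let $g=\alpha/2-\beta$. Direct calculation gives
\[
g'(w)=\tfrac12(1-e^{-w})(2-e^w),\qquad\max g=g(\log2)=\tfrac32\log2,\qquad\frac{\beta'(w)}{\alpha'(w)}=\frac{e^w-1}2.
\]
If $u<\log2$, Cauchy's mean value theorem gives $d\beta(w_1)=d\beta(u)+\frac14(e^u-1)\log d+o(1)$. Therefore
\begin{equation}\label{eq:Lw}
\Lambda\asymp\frac{e^{-d\beta(w_1)}}{du^3(\log2-u+d^{-1/2})}\qquad\text{if }u<\log2.
\end{equation}

(a) By~\eqref{eq:H1}, Lemma~\ref{lem:hermite}(a) and~\eqref{eq:param}, $\|\bm h(G)\|^2\lesssim d\,e^{d\alpha(w_0)}$ on $\{W\le w_0\}$. Since $n\E\|\bm\xi\|^2=d$, the left side of (a) is at most $Cd^{3/2}n^{-1/2}e^{d+d\bar u^2/64}$. On $[0,\log2]$ we have
\[
g(w)\ge1+w^2/4-w^3/12-w^3/5\ge1+w^2/20.
\]
So $\Lambda\gtrsim d^{-2}n^{-1/2}e^{dg(\bar u)}\ge d^{-2}n^{-1/2}e^{d+d\bar u^2/20}$. The claim follows because $d\bar u^2\ge d^{1/3}$.

(b) By~\eqref{eq:param}, the quantity in (b) has the order of
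\[
(n\kappa)^{-1/2}d^{-1/4}\int_{w_0}^{w_1}e^{dg(w)-\beta(w)/2}\,\D w.
\]
If $u\ge\log2$, Laplace's method shows that the integral has order $d^{-1/2}2^{3d/2}$, and so does its part over $[w_0,\log2]$. If $u<\log2$, then $w_1<1$ and $g'(w)/(\log2-w)\asymp u$ on $[w_0,w_1]$. The integral then has the order of
\[
\frac{e^{dg(w_1)}}{du(\log2-u+d^{-1/2})}.
\]
Now use $e^{dg(w_1)}=n^{1/2}d^{1/4}e^{-d\beta(w_1)}$ and~\eqref{eq:Lw}.

(c) By convexity, $\int_{w_1}^\infty e^{-\nu_d\beta}\lesssim e^{-d\beta(w_1)}/(d\kappa^2)$. For $u<\log2$ apply~\eqref{eq:Lw}. For $u\ge\log2$ use $e^{-d\beta(w_1)}\le2^{3d/2}n^{-1/2}d^{-1/4}$. If $u\le1/2$, then $\beta'\asymp u^2$ on $[w_1,2u]$, an interval of length at least $u/2\ge1/(du^2)$. So $\int_{w_1}^{2u}e^{-\nu_d\beta}\gtrsim e^{-d\beta(w_1)}/(du^2)\asymp\kappa\Lambda$.

(d) By~\eqref{eq:Lambda}, $\Lambda\lesssim e^{-d\beta(\bar u)}\le e^{-d\bar u^3/6}$. In the middle regime,
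\[
\Big|\frac{\partial\log\Lambda}{\partial\log n}\Big|\lesssim\frac{du^2+\log d+u^{-1}+\sqrt d}{du}\lesssim1.
\]
The last two formulas in~\eqref{eq:Lambda} are comparable at $u=\log2$. Finally, $\kappa$ changes by at most $d^{-1/2}$ on $[n,3n]$.
\end{proof}

Let $\gamma_r=\mathcal N_d(\bm0,r\bm I_d)$ and $\sigma=\rho-\gamma_{1/n}$. For a signed measure $\mu$ write $\|\mu\|_M=\sup_{B\in M}|\mu(B)|$. The next lemma finds the order of the leading term of the error.

\begin{lemma}\label{lem:lead}
For $s_n\ge4$, $r\in[\frac14,2]$ and $M\in\{\KS,\CD,\BD\}$, we have $n\|\sigma*\gamma_r\|_M\asymp\Lambda_M$.
\end{lemma}

\begin{proof}
For a Borel set $B$, let $F(\bm y)=\gamma_r(B-\bm y)$ and
\[
R(\bm y)=F(\bm y)-F(\bm0)-DF(\bm0)[\bm y]-\tfrac12D^2F(\bm0)[\bm y,\bm y].
\]
Differentiating the Gaussian density shows that the derivatives of $F$ of order at most $3$ in a unit direction are universally bounded. Hence $|R(\bm y)|\lesssim\min\{\|\bm y\|^2,\|\bm y\|^3\}$. The moments of $\sigma$ up to order two vanish, so Lemma~\ref{lem:moments}(a) gives
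\begin{equation}\label{eq:lead}
n(\sigma*\gamma_r)(B)=n\E R(\bm\xi)-n\E R(\bm Z/\sqrt n)=n\E[R(\bm\xi);\,W>w_0]+O(d^{-2}\Lambda).
\end{equation}
The last term is $o(\Lambda_M)$ for each class.

\emph{Upper bounds.} On $\{W>w_0\}$, Lemma~\ref{lem:hermite}(a) gives $|\xi_{d-i}|\le e^{-iw_0/2}|\xi_d|$, and hence $\|\bm\xi\|^2\lesssim\xi_d^2/\kappa$. By Lemma~\ref{lem:moments}(b) and (c), the expression~\eqref{eq:lead} is $O(\Lambda)$.

Now let $B$ be an orthant and put $\ell=\log(e/\kappa)$. Then $F$ is the product of a function of the last $\lceil\kappa^{-2}\rceil$ coordinates and a function of the others. On $\{W>w_0\}$, the last coordinates of $\bm\xi$ are each at most $|\xi_d|$ in absolute value, and the others form a vector of Euclidean norm $O(|\xi_d|)$. Apply~\eqref{eq:AHT} to the first factor and the bound for unit directions to the second. Leibniz's rule gives
\begin{equation}\label{eq:Rorth}
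|R(\bm\xi)|\lesssim\min\{\ell\xi_d^2,\ \ell^{3/2}|\xi_d|^3\}\qquad\text{on }\{W>w_0\}.
\end{equation}
So~\eqref{eq:lead} is $O((\kappa\ell+(\kappa\ell)^{3/2})\Lambda)=O(\Lambda_\KS)$.

\emph{Lower bounds from half-spaces.} For $B=\{\langle\bm e,\bm x\rangle\ge-2\sqrt r\}$ with $\|\bm e\|=1$, we have $F(\bm y)=\Phi(2+\langle\bm e,\bm y\rangle/\sqrt r)$. Since $\Phi'''>0$ on $[2,\infty)$,
\begin{equation}\label{eq:half}
R(\bm y)\gtrsim\min\{z^2,z^3\}\qquad\text{whenever }z=\langle\bm e,\bm y\rangle\ge0.
\end{equation}
By Lemma~\ref{lem:hermite}(a), $\xi_j>0$ on $\{W>0\}$ for all even $j$. Let $u_0\le1/2$ be a small universal constant, fixed at the end of the proof.

Suppose that $u\ge u_0$, so that $\kappa\asymp1$. Let $\bm e$ be the coordinate vector with the largest even index. By Lemmas~\ref{lem:hermite}(b) and~\ref{lem:moments}(b), $\langle\bm e,\bm\xi\rangle\asymp|\xi_d|\lesssim1$ on $\{w_0<W\le\min\{w_1,1\}\}$. By~\eqref{eq:half} and Lemma~\ref{lem:moments}(b), the expression~\eqref{eq:lead} is at least $c\Lambda$. The complement of $B$ is an orthant, so this proves the lower bound for all three classes.

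Suppose that $u<u_0$. Let $J$ consist of the $m=\lceil1/\kappa\rceil$ largest even indices. By Lemma~\ref{lem:hermite}(b),
\begin{equation}\label{eq:flat}
\xi_j\asymp|\xi_d|\qquad\text{on }\{w_1<W\le2u\},\quad j\in J.
\end{equation}
With $\bm e=m^{-1/2}\ind_J$, we have $\langle\bm e,\bm\xi\rangle^2\asymp\xi_d^2/\kappa\gtrsim1$ on this event. By~\eqref{eq:half} and Lemma~\ref{lem:moments}(c), the expression~\eqref{eq:lead} is again at least $c\Lambda$. This proves the lower bound for $\CD$ and $\BD$.

\emph{The lower bound for orthants when $u<u_0$.} Choose $b>0$ such that $\omega=\phi(b)/\Phi(b)$ satisfies $m\omega=b/2$. Then $b^2\asymp\ell$. Let $B=\{x_j<b\sqrt r\text{ for all }j\in J\}$. Since $1-\Phi(b)\le\phi(b)/b$, we have $F(\bm0)=\Phi(b)^m\ge e^{-m\omega/b}=e^{-1/2}$. With sums over $J$,
\[
-rD^2F(\bm0)[\bm y,\bm y]=F(\bm0)\Big(b\omega\sum_jy_j^2-\omega^2\sum_{i\ne j}y_iy_j\Big)\ge F(\bm0)\frac{b^2}{4m}\sum_jy_j^2.
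\]
On $\{W>w_1\}$ we have $DF(\bm0)[\bm\xi]\le0$, and hence $R(\bm\xi)\ge-1+c\ell m^{-1}\sum_{j\in J}\xi_j^2$. Lemma~\ref{lem:moments}(c) gives $n\p(W>w_1)\lesssim\kappa^2\Lambda$. Using~\eqref{eq:flat}, Lemma~\ref{lem:moments}, and~\eqref{eq:Rorth} on $\{w_0<W\le w_1\}$, we obtain
\[
n\E[R(\bm\xi);\,W>w_0]\ge\big(c\kappa\ell-C\kappa^2-C(\kappa\ell)^{3/2}\big)\Lambda.
\]
These constants do not depend on $u_0$, and $\kappa\asymp u$. For small enough $u_0$, the right side is at least $c\kappa\ell\Lambda/2$.
\end{proof}

\subsection{Proofs of the results in Section~\ref{sec:main}}\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\delta_M(n)=d_M(\bm S_n,\bm Z)$. Each class is invariant under translations and positive dilations. Thus convolution with a probability measure does not increase $\|\cdot\|_M$, and $\|\mu*\mu'\|_M\le2\|\mu\|_M\|\mu'\|_\BD$ if $\mu'$ has total mass zero. By telescoping,
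\begin{equation}\label{eq:tele}
\sigma_k\coloneqq\rho^{*k}-\gamma_{k/n}=\sum_{i=0}^{k-1}\sigma*\rho^{*i}*\gamma_{(k-1-i)/n},\qquad\text{so}\quad\|\sigma_k*\gamma_r\|_M\le k\|\sigma*\gamma_r\|_M.
\end{equation}
By scaling, $\|\sigma_k\|_M=\delta_M(k)$.

\emph{Large $d$.} Let $s_n\ge4$. Substituting $\rho^{*i}=\gamma_{i/n}+\sigma_i$ in~\eqref{eq:tele} gives
\[
\sigma_n*\gamma_1=n\,\sigma*\gamma_{2-1/n}+\sum_{i=0}^{n-1}(\sigma*\gamma_{1/2})*(\sigma_i*\gamma_{1/2})*\gamma_{(n-1-i)/n}.
\]
By Lemma~\ref{lem:lead} and~\eqref{eq:tele},
\begin{equation}\label{eq:lower}
\delta_M(n)\ge\|\sigma_n*\gamma_1\|_M\ge(c_0-C_0\Lambda)\Lambda_M.
\end{equation}
For the upper bound, let $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Then
\[
\sigma_n=\sigma_{n_1}*\sigma_{n_2}+\sigma_{n_1}*\gamma_{n_2/n}+\sigma_{n_2}*\gamma_{n_1/n},
\]
and the same two results give
\begin{equation}\label{eq:rec}
\delta_M(n)\le2\delta_M(n_1)\delta_\BD(n_2)+C_1\Lambda_M(n).
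\end{equation}
By Lemma~\ref{lem:moments}(d), there is $C_2\ge1$ such that $\Lambda_M(n_1)\le C_2\Lambda_M(n)$ whenever $s_{n_1}\ge4$. All these constants are universal.

Put $\varepsilon=1/(4C_2)$. Since $d\bar u^3\ge\min\{8s_n^{3/2},d\log^32\}$, Lemma~\ref{lem:moments}(d) allows us to fix a universal $s_0\ge4$ such that $\Theta(s_0)<\varepsilon$ and, for large $d$,
\[
C_0\Lambda\le c_0/2\quad\text{and}\quad C_1\Lambda\le\varepsilon/2\qquad\text{whenever }s_n\ge s_0.
\]
Let $n_0$ be the least $n$ with $s_n\ge s_0$. Lemma~\ref{lem:small} with $s_1=s_0+1$ proves both bounds for $n<2n_0$. In particular, $\delta_M\le C_3\Lambda_M$ in that range. For $n\ge n_0$, the lower bound follows from~\eqref{eq:lower}.

By Lemma~\ref{lem:window}, $\delta_\BD(n)\le\varepsilon$ for $n_0\le n<2n_0$ when $d$ is large. Since $2\varepsilon^2+\varepsilon/2\le\varepsilon$, induction using~\eqref{eq:rec} extends this to all $n\ge n_0$. For $n\ge2n_0$, we therefore have
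\[
\frac{\delta_M(n)}{\Lambda_M(n)}\le\frac12\,\frac{\delta_M(n_1)}{\Lambda_M(n_1)}+C_1.
\]
A second induction gives $\delta_M\le\max\{C_3,2C_1\}\Lambda_M$ for all $n$. This proves the theorem for $d\ge d_0$, where $d_0$ is universal.

\emph{Bounded $d$.} Let $2\le d<d_0$. Constants may now depend on $d$, and $\Lambda_M\asymp n^{-1/2}$. The first equality in~\eqref{eq:lead} and the bound $|R(\bm y)|\lesssim\|\bm y\|^3$ give $n\|\sigma*\gamma_r\|_\BD\lesssim n^{-1/2}$. So~\eqref{eq:rec} holds for $M=\BD$ and all $n\ge2$.

For $n=d$, the vector $\bm S_n$ has a density, because the Jacobian of $(x_k)_{k\le d}\mapsto\sum_k\bm h(x_k)$ is a nonzero multiple of the Vandermonde determinant. Prokhorov's theorem gives $\delta_\BD(n)\to0$, and the second induction above then gives $\delta_\BD(n)\lesssim n^{-1/2}$.

Finally, $\delta_\KS(n)$ is at least the Kolmogorov distance between $\mathcal N(0,1)$ and the second coordinate of $\bm S_n$, which is a standardised $\chi^2(n)$ variable. This distance is positive for every $n$, and it has order $n^{-1/2}$ because $\E[h_2(G)^3]\ne0$.
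\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
The case $s\in\R$ is Lemma~\ref{lem:window}, and the case $s=-\infty$ is part of Lemma~\ref{lem:small}. If $s_n\to\infty$, then $\Lambda\to0$ by Lemma~\ref{lem:moments}(d), and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
A measurable map does not increase the total variation distance, so the bound follows from Theorem~\ref{thm:main}. For the Hermite test, take $T(\bm x)=\|\bm x\|^2$.
\end{proof}

\end{document}
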